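# SEPARATION OVER THE CONVEX HULL OF A BINARY EXPANDED BILINEAR TERM WITH SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupte, Ahmed, Cheon, and Dey linearized the product $w=xy$ of a continuous variable $x\in[0,a]$ and an integer variable $y\in[0,b]$ by expanding $y$ in binary, and described the convex hull of the resulting set with $O(\log b)$ inequalities. We ask what becomes of this hull when $x$, $y$, and $w$ also satisfy linear side constraints. A single bound $w\le u$ with $0<u\le ab/4$ raises the number of facets to $\Omega(b/\log^3 b)$. Nevertheless, for any system of linear constraints in $(x,y,w)$, optimization and separation take time polynomial in $\log b$ and the size of the data. This remains true for bounded sets in which $x$ is a vector, provided that either its dimension or the number of constraints other than nonnegativity is fixed. The proof rests on a result about pseudo-Boolean functions. If $y$ is a superincreasing linear form in binary variables $z_i$, and the $p_i$ are polynomials of fixed degree, then the local minimizers of $p_0(y)+\sum_i z_ip_i(y)$ lie in polynomially many subcubes, on each of which the function is constant. Optimization over the hull becomes NP-hard if $x$ must be an integer, if the side constraints may involve the bits, or if both the dimension and the number of constraints grow.

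**Key words.** bilinear problems, binary expansion, convex hull, separation, superincreasing sequences, pseudo-Boolean optimization

**AMS subject classifications.** 90C11, 90C26, 90C57, 90C09

## 1. Introduction.

We study the mixed integer bilinear set

$$
\mathcal P^c:=\{(x,y,w)\in\Re^m_+\times\mathbb Z_+\times\Re^m:\ w=yx,\ \ y\le b,\ \ Ax+Gw+fy\le h\},\tag{1.1}
$$

where $b$ is a positive integer and the system $Ax+Gw+fy\le h$ has $q$ rows with rational data. Upper bounds on $x$ count among these rows, and we assume that $\mathcal P^c$ is bounded. Such a set arises from a mixed integer bilinear program by keeping one integer variable, some continuous variables, and the rows that involve only these.

For $m=1$ and the single row $x\le a$, Gupte, Ahmed, Cheon, and Dey [12] replaced $y$ by its bits $z_i$, introduced the products $v_i=xz_i$, and determined the convex hull in the space of all these variables. Their $O(\log b)$ inequalities come from multiplying the inequalities of a superincreasing knapsack polytope [14] by $x$ and by $a-x$. The argument needs $(x,z)$ to range over a Cartesian product, so it does not apply once a row couples $x$ with $y$. Coupling rows are common. The product bundling instances of [12], for example, bound every product from above. The authors of [12] found their cuts more effective on problems without bilinear constraints, and they close by suggesting that the constraints be exploited together with the expansion.

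Constrained products have been convexified in the original variables. The McCormick inequalities [15] give the hull over a box. Bounds on a product of continuous variables are treated in [4, 2], and several bounded products with a common factor in [16]. Mixed integer bilinear covering sets are studied in [19], and in [18] with bounds on the integer variables. None of these hulls involves the bits. Results that do involve the bits concern unconstrained products, such as two linear forms in disjoint binary variables [10], or constraints on $y$ alone [11].

A related line of work optimizes low rank functions of binary variables. Products of linear forms in disjoint blocks of variables are tractable for a fixed number of blocks [8]. When two factors share their variables [13], the problem is NP-hard, already for a square. Polynomially solvable cases of fixed rank are known for negative semidefinite matrices [1] and under other conditions on the matrix [7].

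Our question is whether the hull of [12] stays tractable when the side constraints are put inside it. To our knowledge this has not been considered. The difficulty is caused by the expansion. If $x$ is a rational function of $y$, then an objective in $(x,y,w)$ has few monotone pieces, whereas an objective in $(z,v)$ can change direction at every integer. We prove the following.

1. If $\min\{m,q\}$ is fixed, then linear optimization and separation over the hull of the binary expansion of $\mathcal P^c$ take polynomial time, with $b$ encoded in binary (Theorem 4.1). For a single term, this allows any number of side constraints.
2. For a single term with rows $x\le a$ and $w\le u$, where $0<u\le ab/4$, the hull has $\Omega(b/\log^3b)$ facets (Theorem 4.2). So the cuts of [12] cannot be completed to a short list.
3. Optimization is NP-hard if $x$ is an integer, if $m$ and $q$ both grow, or if a side constraint may involve the bits (Proposition 4.3).

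The first two results come from one bound on the size of a search tree (Theorem 3.7). That bound also shows that a product of two affine functions of binary variables, plus a linear term, can be minimized in polynomial time whenever one factor has superincreasing coefficients. The other factor and the linear term are arbitrary.

Section 2 defines the expanded set and reduces optimization over it to a problem in the bits alone. Section 3 solves that problem. Section 4 proves the three results above, and section 5 lists what remains open.

We write $\operatorname{conv}(\cdot)$ for the convex hull, $|I|$ for the length of an interval $I$, and $t_I$ for its midpoint. A prime denotes a derivative. Roots of polynomials are complex unless stated otherwise.

## 2. Constrained binary expansion sets.

### 2.1. The expanded set.

Let $k=\lfloor\log_2b\rfloor+1$ and $N=\{1,\dots,k\}$. The binary expansion of $\mathcal P^c$ is

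$$
\mathcal B^c:=\Big\{(x,y,w,z,v):\ (x,y,w)\in\mathcal P^c,\ \ z\in\{0,1\}^k,\ \ y=\sum_{i\in N}2^{i-1}z_i,\ \ v_i=z_ix\ \ \forall i\in N\Big\}.\tag{2.1}
$$

On this set, $y$ and $w=\sum_i2^{i-1}v_i$ are linear in $(z,v)$. When $m=1$ and the only row is $x\le a$, we recover the set $\mathcal B$ of [12, (2.4)].

In general, $\operatorname{conv}(\mathcal B^c)$ cannot be obtained by combining $\operatorname{conv}(\mathcal B)$ with $\operatorname{conv}(\mathcal P^c)$.

*Example* 1. Let $a=1$ and $b=3$, and add the row $w\le1$. Take the points of $\mathcal B$ with $(x,y)=(1,2)$, $(1,0)$, and $(0,0)$, with weights $\frac14,\frac14,\frac12$. Their combination has $x=y=w=\frac12$ and $z=v=(0,\frac14)$. It lies in $\operatorname{conv}(\mathcal B)$, and $(\frac12,\frac12,\frac12)\in\operatorname{conv}(\mathcal P^c)$. However, it violates $2v_2\le z_2$, which is valid for $\mathcal B^c$ because $z_2=1$ forces $x\le\frac12$.

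### 2.2. Reduction to digit polynomials.

Positive integers $\alpha_1,\dots,\alpha_k$ are *superincreasing* if $\alpha_{j+1}>\alpha_1+\dots+\alpha_j$ for all $j<k$. We write $y(z)=\sum_i\alpha_iz_i$. The binary weights $\alpha_i=2^{i-1}$ are the case needed for (2.1).

DEFINITION 2.1. *Given superincreasing weights and an integer $r\ge1$, a* digit polynomial of degree $r$ *is a function*

$$
F(z)=p_0(y(z))+\sum_{i\in N}z_i\,p_i(y(z)),\qquad z\in\{0,1\}^k,
$$

*where $p_0,\dots,p_k$ are univariate real polynomials of degree at most $r$.*

In algorithmic statements the coefficients are rational. A *subcube* $C$ is obtained from $\{0,1\}^k$ by fixing the coordinates outside a set $T(C)$ of *free* indices. A point of $C$ is a *local minimizer* of $F$ on $C$ if no change of a single free coordinate decreases $F$.

PROPOSITION 2.2. *Fix $r\ge1$. For sets with $\min\{m,q\}\le r$, linear optimization over $\mathcal B^c$ reduces in polynomial time to minimizing digit polynomials of degree $r$, with binary weights, over subcubes.*

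*Proof.* We may take the objective to be $\xi^Tx+\sum_i(c_iz_i+d_i^Tv_i)$. For fixed $z$ it is linear in $x$, so it is minimized at a vertex of the polytope

$$
X(y)=\{x\ge0:\ (A+yG)x\le h-yf\}.
$$

Each vertex is determined by a set $S$ of columns and a set $R$ of rows with $|S|=|R|\le r$. The submatrix $(A+yG)_{R,S}$ is nonsingular, the rows in $R$ are tight, and $x$ vanishes outside $S$. There are at most $(m+1)^r(q+1)^r$ pairs $(R,S)$.

Fix a pair. By Cramer's rule, its basic solution is $\tilde x(y)/\Delta(y)$, where $\Delta$ and the entries of $\tilde x$ are polynomials of degree at most $r$. We treat $(\tilde x,\Delta)$ and $(-\tilde x,-\Delta)$ separately, so it suffices to consider the integers $y\in[0,b]$ with

$$
\Delta(y)>0,\qquad \tilde x(y)\ge0,\qquad (A+yG)\,\tilde x(y)\le(h-yf)\,\Delta(y).
$$

These are $m+q+1$ sign conditions on polynomials of degree at most $r+1$. Their solutions form polynomially many runs of consecutive integers, which real root isolation finds in polynomial time. Each run is the image under $y(\cdot)$ of a union of at most $2k$ subcubes.

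On such a subcube the objective equals $F(z)/\Delta(y(z))$, where $F$ is the digit polynomial with $p_0=\xi^T\tilde x$ and $p_i=c_i\Delta+d_i^T\tilde x$. After scaling, numerator and denominator are integers of absolute value at most some $M$ of polynomial encoding length. Distinct values of the ratio then differ by at least $M^{-2}$. The minimum ratio is at most $\lambda$ if and only if the digit polynomial $F-\lambda\Delta(y(\cdot))$ has a nonpositive minimum. Hence $O(\log M)$ bisection steps on $\lambda$ yield a minimizer. ∎

## 3. Minimizing digit polynomials.

Deciding whether a digit polynomial takes the value zero is NP-complete, since constant $p_i$ give the subset sum problem. We show that minimizing one of fixed degree is easy. Throughout this section the weights are any superincreasing sequence, and

$$
\sigma_j:=\alpha_1+\dots+\alpha_j,\qquad L:=1+\log_2\sigma_k .
$$

For binary weights, $L<k+1$.

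### 3.1. Estimates for polynomials.

For a polynomial $p$ and a closed interval $I$ of positive length, define

$$
\|p\|_I:=\sum_{\nu\ge0}\frac{|p^{(\nu)}(t_I)|}{\nu!}\,|I|^\nu,\qquad \operatorname{var}_I(p):=\|p\|_I-|p(t_I)|.
$$

Estimates of the following kind are standard in subdivision methods for root isolation, as is the counting of intervals near a root that we use later (cf. [3]).

PROPOSITION 3.1. *Let $p$ be a polynomial of degree at most $r$.*

1. *The norm $\|\cdot\|_I$ is submultiplicative, $\operatorname{var}_I(p)\le|I|\,\|p'\|_I$, and $\|p\|_J\le\|p\|_I$ for $J\subseteq I$. If $\zeta\in\mathbb C$ and $|\zeta-t_I|\le|I|$, then $|p(\zeta)|\le\|p\|_I$ and $|p(\zeta)-p(t_I)|\le\operatorname{var}_I(p)$.*
2. *Suppose that $p\not\equiv0$ and that all its roots are at distance at least $R\ge4r|I|$ from $t_I$. Then $\operatorname{var}_I(p)\le|p(t_I)|/3$, and $\|p'\|_I\le(2r/R)\,|p(t)|$ for every $t\in I$.*
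3. *Suppose that $p\not\equiv0$, $0<\lambda<1$, $|\zeta-t_I|\le|I|$, and $|p(\zeta)|\le(\lambda/3)^r\|p\|_I$. Then $p$ has a root within distance $\lambda|I|$ of $\zeta$.*

*Proof.* In part 1, monotonicity follows from submultiplicativity and $\|t-t_I\|_J=|t_J-t_I|+|J|\le|I|$. The other statements are immediate from the definition.

For part 2, write $p(t)=p(t_I)\prod_\nu\big(1-\frac{t-t_I}{\zeta_\nu-t_I}\big)$, where the $\zeta_\nu$ are the roots. The Taylor coefficients of $p$ at $t_I$ are bounded in absolute value by the coefficients of $|p(t_I)|(1+\tau/R)^r$ in $\tau$. Since $(1+\frac1{4r})^r<\frac43$, we get $\operatorname{var}_I(p)\le\frac13|p(t_I)|$ and $\|p'\|_I\le\frac{4r}{3R}|p(t_I)|$. The first bound gives $|p(t)|\ge\frac23|p(t_I)|$ on $I$, and the claim follows.

For part 3, suppose that every root has $|\zeta-\zeta_\nu|>\lambda|I|$. Then

$$
\|t-\zeta_\nu\|_I\le2|I|+|\zeta-\zeta_\nu|<(3/\lambda)\,|\zeta-\zeta_\nu| .
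$$

Multiplying over the roots gives $\|p\|_I<(3/\lambda)^r|p(\zeta)|$, a contradiction. ∎

### 3.2. A search tree.

A *cell of level* $j\in N$ is an interval $[P,P+\sigma_j]$ with $P=\sum_{i>j}\alpha_iz_i$ for some binary $z$. Because the weights are superincreasing, distinct cells of one level are disjoint. For $j\ge2$, the cell $[P,P+\sigma_j]$ contains exactly two cells of level $j-1$. These are its *subcells* $[P,P+\sigma_{j-1}]$ and $[P+\alpha_j,P+\sigma_j]$.

Let $C$ be a subcube with free set $T\neq\emptyset$. Its cell $I(C)$ is the cell of level $\max T$ that contains $y(C)$. Note that

$$
\sum_{l\in T}\alpha_l\le|I(C)|.\tag{3.1}
$$

Put $e_i:=p_i/\alpha_i$ and $g_{li}:=e_l-e_i$ for $i,l\in N$. Let $s$ be the least value of $y$ on $C$. For $i\in T$ define

$$
\Phi_{C,i}(t):=p_0(t)+\sum_{l\notin T}z_lp_l(t)+(t-s)\,e_i(t),\qquad \varphi_{C,i}:=\Phi_{C,i}',
$$

where the $z_l$ with $l\notin T$ take their fixed values. The polynomial $\varphi_{C,i}$ has degree at most $r$. On $C$ we have $\sum_{l\in T}\alpha_lz_l=y-s$, and therefore

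$$
F(z)=\Phi_{C,i}(y)+\sum_{l\in T}\alpha_lz_l\,g_{li}(y),\qquad y=y(z).\tag{3.2}
$$

Since $g_{ii}\equiv0$, the variable $z_i$ enters (3.2) only through $y$.

Starting from a subcube $C_0$, we build a tree by applying to each node $C$ the first applicable rule below. Here $T=T(C)$ and $I=I(C)$.

- **Stop.** If $T=\emptyset$, or if some $i\in T$ has $\varphi_{C,i}\equiv0$ and $g_{li}\equiv0$ for all $l\in T$, then $C$ is a leaf.
- **Fix.** If some $i\in T$ satisfies
$$
|\varphi_{C,i}(t_I)|>\operatorname{var}_I(\varphi_{C,i})+\sum_{l\in T}\alpha_l\|g_{li}'\|_I,\tag{3.3}
$$
then $C$ has one child. In it, $z_i$ is fixed to $0$ if $\varphi_{C,i}(t_I)>0$ and to $1$ otherwise.
- **Branch.** Otherwise $C$ is a *branching node*. It has two children, obtained by fixing $z_{\max T}$ to $0$ and to $1$.

Fixing a variable whose discrete derivative has constant sign is a classical device (cf. [6]). The point of (3.3) is that, with this form of the test, the tree is provably small.

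PROPOSITION 3.2. *The function $F$ is constant on each leaf, and every local minimizer of $F$ on $C_0$ lies in a leaf.*

*Proof.* The first statement follows from (3.2). For the second, let $z\in C$ have $z_i=0$, where $i\in T$. By (3.2), raising $z_i$ to $1$ changes $F$ by

$$
\int_{y(z)}^{y(z)+\alpha_i}\Big(\varphi_{C,i}(t)+\sum_{l\in T}\alpha_lz_l\,g_{li}'(t)\Big)\,dt .
$$

The range of integration lies in $I$. If (3.3) holds, the integrand is nonzero there and has the sign of $\varphi_{C,i}(t_I)$. So the fixing rule discards only points that can be strictly improved by changing $z_i$. ∎

### 3.3. Size of the tree.

Fix an index $j\in N$, and call a node a *target* if it branches on $z_j$. We count the targets.

The idea is as follows. Away from the roots of the polynomials $g_{lj}$, each branching node in which $z_j$ is free lies near a root of its own polynomial $\varphi_{C,j}$. Fixing further variables perturbs this polynomial only slightly. Its roots therefore locate all targets below the node, with an accuracy that improves superlinearly as we descend.

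We first record the structure of the tree. No target descends from another, because $z_j$ is fixed below a target. The lowest common ancestor of two targets branches on some $z_i$ with $i>j$, and their cells lie in different subcells of its cell. Two facts follow.

- The cells of distinct targets are disjoint, and each has length $\sigma_j$.
- The lowest common ancestor of any nonempty set of targets is a branching node in which $j$ is free. Its cell is the smallest cell that contains the cells of those targets.

Let $Z$ be the set of all roots of the nonzero polynomials $g_{lj}$, $l\in N$. It has at most $rk$ elements. Put

$$
\kappa:=24^{-r}/4,\qquad \Gamma:=4r/\kappa .
$$

A cell $W$ is *clear* if every point of $Z$ is at distance at least $\Gamma|W|$ from $t_W$. In Propositions 3.3–3.5 we fix a clear cell $W$. For a cell $I\subseteq W$ let

$$
\theta_I:=\frac{|I|}{2|W|}\le\frac12,\qquad \eta_I:=\kappa\theta_I\le\frac1{192}.
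$$

Parts 1 and 2 of Proposition 3.1, applied on $W$, give

$$
|I|\,\|g_{lj}'\|_I\ \le\ |I|\,\frac{2r}{\Gamma|W|}\,|g_{lj}(t_I)|\ =\ \eta_I\,|g_{lj}(t_I)|\qquad\forall l\in N.\tag{3.4}
$$

PROPOSITION 3.3. *Let $C$ be a branching node with $j\in T:=T(C)$ and $I:=I(C)\subseteq W$. Put $\varphi:=\varphi_{C,j}$ and $V:=\operatorname{var}_I(\varphi)$. Then*

1. *$V>0$ and $\sum_{l\in T}\alpha_l\|g_{lj}'\|_I\le4\eta_IV$;*
2. *$\varphi$ has a root at distance less than $4r|I|$ from $t_I$.*

*Proof.* Write $\eta=\eta_I$. Let $\gamma:=\max_{l\in T}|g_{lj}(t_I)|$, and let the maximum be attained at $l=i$. By (3.1) and (3.4),

$$
\sum_{l\in T}\alpha_l\|g_{lj}'\|_I\le\eta\gamma,\qquad \sum_{l\in T}\alpha_l\|g_{li}'\|_I\le2\eta\gamma,\tag{3.5}
$$

where the second bound uses $g_{li}=g_{lj}-g_{ij}$. Since $C$ is a branching node, (3.3) fails for both $j$ and $i$. Thus

$$
|\varphi(t_I)|\le V+\eta\gamma,\qquad |\varphi_{C,i}(t_I)|-\operatorname{var}_I(\varphi_{C,i})\le2\eta\gamma.\tag{3.6}
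$$

We have $\Phi_{C,i}-\Phi_{C,j}=(t-s)g_{ij}$. Differentiating gives

$$
\varphi_{C,i}=\varphi+g_{ij}(t_I)+\psi,\qquad \psi:=\big(g_{ij}-g_{ij}(t_I)\big)+(t-s)\,g_{ij}' .
$$

As $s\in I$, we have $\|t-s\|_I\le\frac32|I|$, and so $\|\psi\|_I\le\frac52\eta\gamma$ by (3.4). Hence

$$
|\varphi_{C,i}(t_I)|-\operatorname{var}_I(\varphi_{C,i})\ \ge\ \gamma-|\varphi(t_I)|-V-\tfrac52\eta\gamma .
$$

Combining this with (3.6) yields $\gamma\le2V+\frac{11}2\eta\gamma$. Therefore $\gamma\le4V$. This proves the inequality in part 1, and also $|\varphi(t_I)|\le2V$.

Suppose that $V=0$. Then $\varphi\equiv0$ and $g_{lj}(t_I)=0$ for all $l\in T$. Since $W$ is clear, $t_I\notin Z$, so these $g_{lj}$ vanish identically. But then $C$ is a leaf. Hence $V>0$.

Finally, if part 2 failed, Proposition 3.1(2) would give $V\le|\varphi(t_I)|/3\le2V/3$, which is impossible. ∎

PROPOSITION 3.4. *Let $C$, $I$, and $\varphi$ be as in Proposition 3.3, and suppose that $|I|\ge8r\sigma_j$. Then there are at most $r$ intervals, each of length*

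$$
\tfrac14\,\theta_I^{1/r}|I|+10r\sigma_j,
$$

*such that the cell of every target below $C$ is contained in one of them.*

*Proof.* Let $D$ be a target below $C$, with cell $J$. By Proposition 3.3(2) applied to $D$, the polynomial $\varphi_{D,j}$ has a root $\zeta$ with $|\zeta-t_J|<4r\sigma_j$. In particular $|\zeta-t_I|\le|I|$.

From the definition of $\Phi$,

$$
\Phi_{D,j}-\Phi_{C,j}=\sum_{l\in T(C)\setminus T(D)}\alpha_lz_l\,g_{lj},
$$

where the $z_l$ take the values fixed in $D$. Proposition 3.3(1) applied to $C$ now gives

$$
|\varphi(\zeta)|=|\varphi(\zeta)-\varphi_{D,j}(\zeta)|\le\|\varphi-\varphi_{D,j}\|_I\le4\eta_I\|\varphi\|_I=24^{-r}\theta_I\|\varphi\|_I .
$$

By Proposition 3.1(3) with $\lambda=\theta_I^{1/r}/8$, the polynomial $\varphi$ has a root within $\theta_I^{1/r}|I|/8$ of $\zeta$. Every point of $J$ is then within $\theta_I^{1/r}|I|/8+5r\sigma_j$ of the real part of that root. Since $\varphi\not\equiv0$, it has at most $r$ roots. ∎

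PROPOSITION 3.5. *At most $20r^2L^{\rho}$ targets have their cells in $W$, where $\rho:=r\log_2(2r)$.*

*Proof.* For $0<\theta\le\frac12$, consider the sets of targets whose lowest common ancestor has a cell $I\subseteq W$ with $\theta_I\le\theta$. Let $n(\theta)$ be the largest size of such a set, or $0$ if there is none. We must bound $n(\frac12)$.

*Claim* 1. *If the cells of a nonempty set of targets lie in an interval $H$, then the set splits into at most two parts, each with a lowest common ancestor whose cell has length at most $2|H|$.*

This is clear for a single target. Otherwise, split the set into a left and a right part according to the two children of its lowest common ancestor. A part with one element needs no argument. Suppose that the left part has at least two elements, and let $[P,P+\sigma_i]$ be the cell of their lowest common ancestor. Then $H$ contains a point of the subcell $[P,P+\sigma_{i-1}]$. It also contains a point larger than $P+\sigma_i$, which comes from the right part. Hence $\alpha_i=\sigma_i-\sigma_{i-1}\le|H|$, and $\sigma_i<2\alpha_i\le2|H|$. The right part is symmetric. ⋄

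*Claim* 2. $n(\theta)\le\max\{20r^2,\ 2r\,n(\theta^{1+1/r})\}$.

Take a set of targets counted by $n(\theta)$. Let $I$ be the cell of its lowest common ancestor, and put $\Lambda:=\theta_I^{1/r}|I|$. Recall that targets have disjoint cells of length $\sigma_j$. If $|I|<8r\sigma_j$, the set has at most $8r$ elements. Otherwise Proposition 3.4 applies, and there are two cases.

1. $\Lambda\le40r\sigma_j$. Each of the intervals has length at most $20r\sigma_j$, so the set has at most $20r^2$ elements.
2. $\Lambda>40r\sigma_j$. Each of the intervals has length at most $\Lambda/2$. By Claim 1, the set splits into at most $2r$ parts whose lowest common ancestors have cells of length at most $\Lambda$. These cells lie in $I$, and $\Lambda/(2|W|)=\theta_I^{1+1/r}\le\theta^{1+1/r}$. So each part has at most $n(\theta^{1+1/r})$ elements. ⋄

Every cell has length between $1$ and $\sigma_k$, so $n(\theta)=0$ for $\theta<2^{-L}$. Let $\nu\ge0$ be the largest integer with $(1+1/r)^\nu\le L$. Applying Claim 2 a total of $\nu+1$ times, starting from $\theta=\frac12$, gives $n(\frac12)\le20r^2(2r)^\nu$. Since $(1+1/r)^r\ge2$, we have $\nu\le r\log_2L$, and the bound follows. ∎

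PROPOSITION 3.6. *The number of targets is $O(k^2L^\rho)$, with a constant that depends only on $r$.*

*Proof.* The midpoints of the cells of level $i$ are more than $\sigma_i$ apart. Hence each point of $Z$ prevents at most $2\Gamma$ of these cells from being clear. So at most $2\Gamma rk$ cells of each level are not clear, and at most $2\Gamma rk^2$ in total.

An inclusionwise maximal clear cell is either $[0,\sigma_k]$ or a subcell of a cell that is not clear. There are thus at most $4\Gamma rk^2+1$ maximal clear cells. The cell of a target is either a cell of level $j$ that is not clear, or is contained in a maximal clear cell. By Proposition 3.5, the number of targets is at most

$$
2\Gamma rk+(4\Gamma rk^2+1)\cdot20r^2L^\rho .\qquad∎
$$

THEOREM 3.7. *Fix $r\ge1$ and let $\rho=r\log_2(2r)$. Let $F$ be a digit polynomial of degree $r$ and $C_0$ a subcube. Then the local minimizers of $F$ on $C_0$ are covered by $O(k^3L^\rho)$ subcubes, on each of which $F$ is constant. For rational data, these subcubes and a global minimizer on $C_0$ can be computed in polynomial time.*

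*Proof.* Summing Proposition 3.6 over $j$ bounds the number of branching nodes, and hence the number of leaves. The tree has depth at most $k$. The rules at a node require only Taylor expansions of polynomials whose coefficients have polynomial encoding length. By Proposition 3.2, evaluating $F$ at one point of each leaf gives a global minimizer. ∎

For binary weights and $r=1$, the tree has $O(k^4)$ leaves. The case $r=1$ contains the following class of quadratic problems.

COROLLARY 3.8. *If $\alpha$ is superincreasing, then*

$$
\min\{(\alpha^Tz+\alpha_0)(d^Tz+d_0)+c^Tz:\ z\in\{0,1\}^k\}
$$

*can be solved in polynomial time for all rational $\alpha_0$, $d_0$, $d$, and $c$.*

Some hypothesis on $\alpha$ is needed, since minimizing $(\alpha^Tz+\alpha_0)^2$ for general $\alpha$ solves subset sum.

## 4. The convex hull of $\mathcal B^c$.

We return to binary weights.

### 4.1. Optimization and separation.

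THEOREM 4.1. *Fix $r\ge1$. For bounded sets (1.1) with $\min\{m,q\}\le r$, linear optimization and separation over $\operatorname{conv}(\mathcal B^c)$ can be performed in time polynomial in $\log b$, the encoding length of the rows, and that of the given objective or point.*

*Proof.* Optimization follows from Proposition 2.2 and Theorem 3.7. The proof of Proposition 2.2 also shows that $\operatorname{conv}(\mathcal B^c)$ is a polytope whose vertices have polynomial encoding length. For rational polyhedra with such a bound, strong separation reduces in polynomial time to strong optimization [9, Theorem 6.4.9]. ∎

With $m=1$, the theorem covers lower and upper bounds on the product, linear relations between the factors, and the square of an integer variable, obtained from $x=y$. With $q$ fixed, it covers any number of continuous variables in a simplex, subject to a fixed number of further bilinear rows. Fixing bits selects a face of $\operatorname{conv}(\mathcal B^c)$, so the same separation routine is exact after any sequence of branchings on bits.

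*Remark* 1. The theorem also applies to the covering set of [18], which has many integer variables. This set is given by $\sum_{l=1}^nx_ly_l\ge u>0$, $x\ge0$, and $y_l\in\{0,\dots,b_l\}$, where we take $n\ge2$ and $b_l\ge1$. Expand each $y_l$ in binary. For fixed $y\neq0$, the feasible $x$ form a polyhedron whose extreme rays are the unit vectors, and whose vertices have a single positive entry $x_l=u/y_l$.

The cost of the $l$th ray is an affine function of the bits of $y_l$, so unboundedness can be tested over the $O(1+\log b_l)$ subcubes that make up $\{0,\dots,b_l\}$. If the objective is bounded, we try each $l$. The problem then splits into one instance of Theorem 4.1, with $m=1$ and $w=u$, and $n-1$ linear problems in the bits of the other variables. The closed convex hull of the expanded set is generated by these vertices and rays. Hence optimization and separation over it take polynomial time.

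### 4.2. The number of facets.

Without side constraints, the hull has $O(\log b)$ facets [12, Corollary 3.5]. We now use Proposition 3.6 to show that one more row changes this.

THEOREM 4.2. *Let $m=1$ and $b\ge16$, and let the rows be $x\le a$ and $w\le u$, where $0<u\le ab/4$. Then $\operatorname{conv}(\mathcal B^c)$ has $\Omega(b/\log^3b)$ facets, with an absolute constant. The same holds with $w\ge u$ in place of $w\le u$.*

*Proof.* A polytope has at least as many facets as any of its faces. So it suffices to consider the face $E$ defined by $w=u$, $z_k=0$, and $z_{k-1}=1$. Let $C_0$ be the subcube with $z_k=0$ and $z_{k-1}=1$. For $z\in C_0$ we have $b/4<2^{k-2}\le y(z)<2^{k-1}\le b$, and thus $u/y(z)\le a$. Hence $E$ is the convex hull of the points $\pi(z)$, $z\in C_0$, given by $x=u/y(z)$ and $v=xz$.

On $E$, every affine function can be written as $\ell=\beta_0+\beta_1x+\sum_i(c_iz_i+d_iv_i)$. The function

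$$
F_\ell(z):=y(z)\,\ell(\pi(z))=\beta_0y+\beta_1u+\sum_{i\in N}z_i\,(c_iy+ud_i)
$$

is a digit polynomial of degree 1. In its multilinear form on $C_0$, the coefficient of $z_iz_l$ is $\alpha_i\alpha_l(c_i/\alpha_i+c_l/\alpha_l)$ for distinct free $i,l$. The indices $1,2,3$ are free because $k\ge5$, and the three corresponding coefficients determine $c_1$. Thus $c_1=c_1(\ell)$ is a linear function of the restriction of $\ell$ to $E$.

For each even integer $\tau\in[2^{k-2},2^{k-1})$, call the two points of $C_0$ with $y=\tau$ and $y=\tau+1$ a *pair*. They differ only in $z_1$, and there are $2^{k-3}$ pairs. For each facet of $E$, choose an affine function that is nonnegative on $E$ and defines that facet.

*Claim* 1. *For every pair, some facet function $\ell$ with $c_1(\ell)\ne0$ vanishes on the pair.*

Let $\ell_\tau:=y-(2\tau+1)+\tau(\tau+1)x/u$. Then $F_{\ell_\tau}=(y-\tau)(y-\tau-1)$, so $\ell_\tau$ is nonnegative on $E$ and vanishes on the pair. By Farkas' lemma, $\ell_\tau$ agrees on $E$ with a nonnegative constant plus a nonnegative combination of facet functions. Evaluating on the pair shows that the constant is zero and that each facet function with a positive multiplier vanishes there. Since $c_1(\ell_\tau)=1$, one of these functions has $c_1\neq0$. ⋄

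*Claim* 2. *A facet function $\ell$ with $c_1(\ell)\ne0$ vanishes on $O(k^3)$ pairs.*

Build the tree of section 3.2 for $F_\ell$ and $C_0$. The index $1$ is not free in any leaf $C$. Indeed, if it were, the stopping rule would give an index $i$ with $e_i=e_1$ and $\varphi_{C,i}\equiv0$. But then the coefficient of $t^2$ in $\Phi_{C,i}$ is $c_1\neq0$, a contradiction.

If $\ell$ vanishes on a pair, both of its points minimize $F_\ell$ on $C_0$. By Proposition 3.2 they lie in leaves, and these leaves are distinct. The lowest common ancestor of the two leaves must branch on $z_1$, and its cell is $[\tau,\tau+1]$. So distinct pairs give distinct nodes that branch on $z_1$. By Proposition 3.6 with $r=1$, there are $O(k^3)$ such nodes. ⋄

The two claims show that $E$ has $\Omega(2^k/k^3)$ facets. ∎

The theorem does not follow merely from the fact that $E$ projects onto a polygon with $\Omega(b)$ edges in the $(x,y)$-plane. That polygon is a projective image of the convex hull of consecutive integer points on a parabola, which has an extended formulation of size $O(\log b)$ [5].

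### 4.3. Limits of tractability.

Theorem 4.1 assumes that $x$ is continuous, that $m$ or $q$ is fixed, and that the rows are stated in the original variables. Unless $\mathrm P=\mathrm{NP}$, none of these assumptions can simply be dropped. The first is notable because, without side constraints, integrality of $x$ does not affect the hull when $a$ is an integer [12, §4.1.1].

PROPOSITION 4.3. *Linear optimization is NP-hard over each of the following families of sets.*

1. *$\mathcal B^c$ with $m=1$, the constraints $x\le a$ and $y=\beta x$, and the additional requirement $x\in\mathbb Z$.*
2. *$\mathcal B^c$ with $m$ part of the input and only the rows $x_l\le1$, $l=1,\dots,m$.*
3. *$\mathcal B$ with one additional linear inequality in $z$.*

*Proof.* For part 1, take a subset sum instance with positive integers $s_1,\dots,s_n$ and target $\tau\le\sum_is_i$. Let $M$ be the least power of two that exceeds $\sum_is_i$, and put

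$$
\beta_0=\sum_{i=1}^ns_iM^{n-i},\qquad \beta=1+M^n\beta_0,\qquad a=M^n-1,\qquad b=M^{3n}-1 .
$$

Every integer $x\in[0,a]$ gives a feasible $y=x+M^n\beta_0x$, whose $n$ lowest digits in base $M$ are those of $x$.

Require each of these digits to be $0$ or $1$, so that $x=\sum_l\chi_lM^{l-1}$ with $\chi\in\{0,1\}^n$. Then $\beta_0x=\sum_{i,l}s_i\chi_lM^{n-1+l-i}$. No carries occur, because the coefficient of each power of $M$ is less than $M$. So the digit of $y$ at $M^{2n-1}$ is $\sum_is_i\chi_i$. Require this digit to equal $\tau$.

All these requirements prescribe the values of individual bits of $y$. The number of violated prescriptions is an affine function of $z$, and its minimum is zero exactly when the subset sum instance is solvable.

Part 2 is a form of the known hardness of bipartite 0-1 quadratic programming [17]. Given a graph on $N$, let $b=2^k-1$ and introduce a variable $x_{il}\in[0,1]$ for each edge $\{i,l\}$ with $i<l$. The function $\sum(2x_{il}-1)(z_i-z_l)$ is linear in $(z,v)$. Its maximum over $x$ is $\sum|z_i-z_l|$, so its maximum over $\mathcal B^c$ is the size of a maximum cut.

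Part 3, with $b=2^k-1$, contains the 0-1 knapsack problem. ∎

## 5. Conclusion.

We have examined the convex hull of the binary expansion of a bilinear term when linear constraints on the two factors and their product are included. A single bound on the product can create a number of facets that is nearly linear in the range of the integer variable. Yet with a continuous first factor, exact optimization and separation remain polynomial in the logarithm of that range, however many such constraints are imposed. The reason is that the local minimizers of a digit polynomial of fixed degree lie in few subcubes, which a simple tree search finds.

We have not given an explicit list of the facets, and our separation routine relies on the ellipsoid method. The constants in section 3.3 were chosen to keep the proof short, and we have not tested the method computationally. Three questions remain: whether the hull for a single term has a direct combinatorial separation algorithm, whether it has an extended formulation of size polynomial in $q$ and $\log b$, and whether digit polynomials can be minimized in polynomial time when the degree is part of the input.
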